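# Critical Dwell Times for Open Multi-agent Systems over Undirected Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often an open network of first-order agents may change if its edge errors are to stay bounded independently of its size. The graph is signed, undirected and always connected, and the edges created or re-signed at each switching instant carry an error of norm at most $\delta$. Let $\lambda\le1$ bound the positive eigenvalues of the signed edge Laplacians from below. Suppose that arrivals through a single link are at least $\tau_a\ge1$ apart, and that all other changes that create or re-sign edges are at least $\tau_r\ge1$ apart. Removals may occur at any rate. For the linear protocol with unit gain and zero initial error, we prove that the worst-case squared error is of order exactly
$$\delta^2\Big(1+\frac1{\lambda\tau_a^3}+\frac1{\lambda\tau_r}\Big).$$
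The upper bound extends to average dwell times and to strongly monotone nonlinear protocols. The critical dwell time for single-link arrivals is therefore $\lambda^{-1/3}$. With at most $N$ agents, and only such arrivals and removals, it is $N^{2/3}$. For the linear protocol on a network that grows forever by single-link arrivals at nondecreasing intervals $\tau_n\ge1$, all error trajectories are bounded if and only if $\sum_{k=n}^{n^2}\tau_k^{-2}$ is bounded. The borderline schedule is $\tau_n=\sqrt{n\ln n}$.

## I. Introduction

In an open multi-agent system (OMAS), the set of agents and their interconnections change while the control law is running. Social networks and robot teams with rotating members are typical examples. Each arrival perturbs the agreement reached so far, and a larger network may take longer to recover. A basic question is how fast the network can change before these perturbations accumulate.

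Gossip algorithms with random arrivals and departures were analyzed in [1]. Stability notions for states of varying dimension were introduced in [2], and expected disagreement over graphs sampled from graphons was bounded in [3]. In [4], an OMAS is modeled as a switched system with state jumps, and practical stability follows from multiple Lyapunov functions under a transition-dependent average dwell time.

Antagonistic interactions are commonly described by signed graphs [5]. Sekercioglu, Fontan and Dimarogonas [6] brought the approach of [4] to undirected signed graphs by constructing strict Lyapunov functions for the edge errors. Later work treats signed digraphs [7] and constrained formations of double integrators [8]. These dwell-time conditions are sufficient conditions, tied to the slowest decay rate of each mode. On paths with $N$ nodes, the threshold in [6] is of order $N^2\ln N$. Moreover, the resulting ultimate bounds depend on the set of modes. They do not tell us which switching rates keep the error bounded when the network becomes large or never stops growing.

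In this paper, we answer this question, up to constant factors, for the edge-based model of [6] with connected graphs and bounded errors on new edges. The answer depends on the type of change. We call the arrival of one agent through one link an *attachment*, and any other change that creates or re-signs edges a *rewiring*. Removals need no dwell time. For the linear protocol, the critical dwell times are as follows, where $\lambda$ is a lower bound on the positive eigenvalues of the edge Laplacians.

| Changes | Constraint on the network | Critical dwell time |
|---|---|---|
| Rewirings | eigenvalue bound $\lambda$ | $\lambda^{-1}$ |
| Attachments | eigenvalue bound $\lambda$ | $\lambda^{-1/3}$ |
| Attachments, no rewirings | at most $N$ agents | $N^{2/3}$ |
| Attachments at nondecreasing intervals, no rewirings | unbounded size | $\sqrt{n\ln n}$ for the $n$th arrival |

The first line is elementary, and the other three are the main contribution. The last line comes from a necessary and sufficient condition on the arrival schedule. It lets the population grow like $t^{2/3}(\ln t)^{-1/3}$, whereas waiting one relaxation time per arrival limits a path to order $t^{1/3}$ agents.

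These results rest on one estimate. An attachment may add $\delta^2$ to the squared error, but when attachments are $\tau$ apart, only $O(\delta^2/\tau^2)$ per attachment accumulates. The difficulty is that newcomers inherit the perturbed states of their neighbors, and removals change the dynamics at arbitrary times. We handle both with a Lyapunov function for the network together with an auxiliary copy, which is forced to meet it at a prescribed time. Forced meeting is borrowed from coupling proofs of Harnack inequalities [9], and singular gains are familiar from prescribed-time control [10]. The lower bounds use random walks on changing trees. Walks on growing graphs were studied in [11], [12], for the different question of recurrence.

*Notation:* $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $r_+=\max\{r,0\}$. The letters $c,C$ denote positive universal constants that may change from line to line, and $C_b$ depends only on $b$. We write $f\asymp g$ if $cg\le f\le Cg$. Trajectories are right-continuous.

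## II. Preliminaries on Signed Graphs

Let $\mathcal G_s$ be a connected undirected signed graph with $N$ nodes and adjacency weights $a_{ij}\in\{0,\pm1\}$. After orienting the edges arbitrarily, we define the signed incidence matrix $E_s$ by $(E_s^\top x)_k=x_i-a_{ij}x_j$ for the edge $k=(i,j)$. The Laplacian $L_s=E_sE_s^\top$ and the edge Laplacian $L_{e_s}=E_s^\top E_s$ have the same positive eigenvalues. The smallest one is denoted by $\lambda_+$, with $\lambda_+=\infty$ for a single node.

Let $\mathcal K$ be the null space of $E_s^\top$. If the graph is structurally balanced, $\mathcal K$ is spanned by a vector with entries $\pm1$. Otherwise, $\mathcal K=\{0\}$ [5]. Thus $E_s^\top x=0$ means bipartite consensus in the first case and trivial consensus in the second.

Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$, and set $\rho(z)=\min_{\kappa\in\mathcal K}|z-\kappa|_\infty$. Then
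$$|E_s^\top z|^2\ge\lambda_+|\Pi z|^2,\qquad \rho(z)\le|\Pi z|_\infty\le2\rho(z).\tag{1}$$
The last inequality holds because $I-\Pi$ does not increase the maximum norm.

The first lemma is a signed-graph version of Agmon's classical one-dimensional inequality.

**Lemma 1.** If $w\perp\mathcal K$, then $|w|_\infty^2\le2|w|\,|E_s^\top w|$. If the graph has diameter $D$, then $\lambda_+\ge1/(N(D+1))\ge N^{-2}$.

*Proof.* Let $w\ne0$, and call an edge $(i,j)$ bad if $a_{ij}w_iw_j\le0$. A bad edge exists, since otherwise $\operatorname{sign}(w)\in\mathcal K$, contradicting $w\perp\mathcal K$. Take a shortest path $i_0,\dots,i_q$ from a node maximizing $|w_i|$ to the set of endpoints of bad edges. Set $\alpha_j=|w_{i_j}|$ and $\alpha_{q+1}=0$.

The numbers $|\alpha_j-\alpha_{j+1}|$ are bounded by the moduli of distinct entries of $E_s^\top w$, namely those of the path edges and of a bad edge at $i_q$. By the Cauchy–Schwarz inequality,
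$$\alpha_0^2=\sum_{j=0}^q(\alpha_j-\alpha_{j+1})(\alpha_j+\alpha_{j+1})\le2|w|\,|E_s^\top w|.$$
Similarly, $|w|^2\le N\alpha_0^2\le N(q+1)|E_s^\top w|^2$, and $q\le D$. ∎

**Lemma 2.** Let $W(t)$ be diagonal with diagonal entries at least $1$, and let $\mu(t)\ge0$, both continuous. Along $\dot z=-E_sWE_s^\top z-\mu z$, the quantities $|z|_\infty$ and $\rho(z)$ are nonincreasing, and
$$\tfrac{d}{dt}|\Pi z|^2\le-2|E_s^\top z|^2-2\mu|\Pi z|^2 .$$

*Proof.* If $|z_i|=|z|_\infty$, then $z_i(z_i-a_{ij}z_j)\ge0$ for every neighbor $j$, so $z_i\dot z_i\le0$. Hence $|z|_\infty$ is nonincreasing. For $\kappa\in\mathcal K$, the function $\kappa\exp(-\int\mu)$ is a solution that stays in $\mathcal K$. Subtracting it from $z$ gives the claim on $\rho$. The last inequality follows from $\Pi E_s=E_s$. ∎

## III. Model and Problem Formulation

The graph is piecewise constant, with finitely many switching instants in each bounded interval. Between these instants, the agents obey
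$$\dot x_i=-\sum_j|a_{ij}|\,g(x_i-a_{ij}x_j),\tag{2}$$
where $g\in C^1(\mathbb R)$ is odd and $g'\ge1$. The *linear protocol* $g(r)=r$ is that of [5], [6] with unit gain. A gain $k_1$ is recovered by replacing each dwell time $\tau$ with $k_1\tau$.

With the edge errors $e=E_s^\top x$, equation (2) reads $\dot x=-F(x)$, where $F(x)=E_s\,g(E_s^\top x)$ and $g$ acts entrywise. Define the energy
$$U(x)=\sum_k\psi(e_k),\qquad \psi(r)=2\int_0^rg(u)\,du\ge r^2,$$
and write $U(t)=U(x(t))$. We have $U\ge|e|^2$, with equality for the linear protocol.

At a switching instant, agents that remain in the network keep their states. We distinguish three types of switches.

- An *attachment* adds one agent $v$ and one edge, of either sign, between $v$ and an existing agent $p$. Its *offset* is $x_v-a_{vp}x_p$.
- A *deletion* removes any set of agents and edges.
- A *rewiring* is any other change. This includes new edges, sign changes, and arrivals with several links or in groups.

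As in [4], [6], a switch at $t_l$ acts as $e(t_l)=\Xi_le(t_l^-)+\Phi_l$. We regard a re-signed edge as removed and created anew. Thus $\Xi_l$ keeps the errors of the unchanged edges, and $\Phi_l$ holds the errors of the new ones.

**Assumption 1.** The graph is connected at all times.

**Assumption 2.** There is $\delta>0$ such that $\sum_k\psi(\Phi_{l,k})\le\delta^2$ at every switch.

Assumption 2 implies $|\Phi_l|\le\delta$, and is equivalent to it for the linear protocol. No bound is imposed on the states, the degrees or the number of modes.

**Assumption 3.** There are $\tau_a,\tau_r\ge1$ and an integer $b\ge1$ such that every interval $(s,s+\tau_a]$ contains at most $b$ attachments, and every interval $(s,s+\tau_r]$ contains at most $b$ rewirings. We write $\tau_r=\infty$ when there are no rewirings.

For $b=1$ these are ordinary dwell times. Average dwell times in the sense of [13], with integer chatter bound $N_0$, give $b=N_0+1$.

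Our objective is to find the dwell times under which $|e|$ admits a bound that does not depend on the network.

## IV. A Lyapunov Function for Attachments

We first record the estimate obtained by charging each switch its full energy.

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $\lambda_+\ge\lambda\ge0$ in every mode. Then $|F(x)|^2\ge\lambda U(x)$ for every $x$, and
$$U(t)\le \exp(-\lambda(t-a))U(a)+\delta^2\sum_{a<t_l\le t}\exp(-\lambda(t-t_l)),\tag{3}$$
where the sum runs over attachments and rewirings.

*Proof.* Since $g'\ge1$, we have $\psi(r)\le2rg(r)-r^2$. As $F(x)\perp\mathcal K$, for $\lambda>0$ this gives
$$U(x)\le2|\Pi x|\,|F(x)|-\lambda|\Pi x|^2\le|F(x)|^2/\lambda.$$
Between switches, $\dot U=-2|F|^2\le-\lambda U$. Deletions do not increase $U$, and any other switch increases it by at most $\delta^2$. ∎

The next statement replaces the charge $\delta^2$ of an attachment with a much smaller one.

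**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\lambda_+\ge\lambda\ge0$ in every mode. Let $\tau>0$ satisfy $\lambda\tau\le1$. Suppose that $(a,t)$ contains no rewiring, that its attachment times $t_l$ satisfy $t_l\le t-\tau$, and that every interval $(s,s+\tau]$ contains at most $b$ of them. Then
$$U(t^-)\le\exp(-\lambda(t-a))U(a)+Cb^4\delta^2\sum_l\exp(-\lambda(t-t_l))\Big(\frac1{\tau^2}+\frac1{t-t_l}\Big).\tag{4}$$

*Proof.* For $s<t$, set
$$\mu(s)=2\Big(\frac{48b}{\tau}\Big)^2+\frac2{t-s},\qquad\omega(s)=\exp(-\lambda(t-s))\,\mu(s).$$
Define an auxiliary state $y$ on the same switching graph by
$$\dot y=-F(y)+\mu\,(x-y),\qquad y(a)=x(a).$$
At a deletion, $y$ is restricted to the remaining agents. At an attachment of $v$ to $p$, we set $y_v=a_{vp}y_p$, so that $U(y)$ does not jump.

Between switches, $z=x-y$ satisfies the equation of Lemma 2, where the entries of $W$ are averages of $g'$. In particular, $y$ exists on $[a,t)$. Write $Z=|\Pi z|^2$, $Y=|E_s^\top z|^2$ and $\rho(s)=\rho(z(s))$, with $\rho(s)=0$ for $s\le a$. Consider the Lyapunov function
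$$V=U(y)+\mu Z .$$

*Between switches.* Since $F(y)\perp\mathcal K$ and $\dot\mu\le\mu^2/2$, Lemma 2 gives
$$\begin{aligned}\dot V&\le-2|F(y)|^2+2\mu|F(y)|\sqrt Z-2\mu Y-2\mu^2Z+\dot\mu Z\\&\le-|F(y)|^2-2\mu Y-\tfrac12\mu^2Z\\&\le-\lambda V-\mu\big(Y+\tfrac12\mu Z\big).\end{aligned}$$
The last step uses Lemma 3 and (1). By Lemma 1,
$$Y+\tfrac12\mu Z\ge\sqrt{\mu/2}\cdot2\sqrt{YZ}\ge\frac{48b}\tau\rho^2.$$
Therefore,
$$\frac d{ds}\Big[\exp(-\lambda(t-s))V(s)\Big]\le-\frac{48b}{\tau}\,\omega(s)\rho(s)^2.\tag{5}$$

*At a deletion.* The restriction of a vector of $\mathcal K$ lies in the new null space. Hence $Z$, $\rho$ and $V$ do not increase. This also holds when the deletion changes the structural balance.

*At an attachment.* Each $\kappa\in\mathcal K$ extends to the new null space by $\kappa_v=a_{vp}\kappa_p$, and then $|z_v-\kappa_v|\le|z_p-\kappa_p|+\delta$. Hence $\rho$ increases by at most $\delta$. Taking $\kappa=z-\Pi z$ and using (1), we also see that the jump of $Z$ satisfies
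$$\Delta Z_l\le(2\rho(t_l^-)+\delta)^2.$$

Let $s\in(t_l-\tau,t_l)$. Since $\rho$ increases only at attachments, $\rho(t_l^-)\le\rho(s)+(b-1)\delta$. Thus $\Delta Z_l\le8\rho(s)^2+8b^2\delta^2$. Moreover, $t-s\le2(t-t_l)$ and $\lambda\tau\le1$, so $\omega(t_l)\le6\omega(s)$. Averaging over $s$ yields
$$\omega(t_l)\Delta Z_l\le\frac{48}\tau\int_{t_l-\tau}^{t_l}\omega\rho^2\,ds+8b^2\delta^2\omega(t_l).\tag{6}$$

*Conclusion.* Each $s$ belongs to at most $b$ of the intervals $(t_l-\tau,t_l)$. The integrals in (6) are therefore absorbed by the dissipation in (5). For $s$ close to $t$, we obtain
$$\exp(-\lambda(t-s))\,U(y(s))\le\exp(-\lambda(t-a))U(a)+8b^2\delta^2\sum_l\omega(t_l).$$
There is no switch immediately before $t$, and there $\frac d{ds}|z|^2\le-2\mu|z|^2$. Since $\int^t\mu=\infty$, we have $z(s)\to0$ as $s\uparrow t$. Hence $U(y(s))\to U(t^-)$, and (4) follows. ∎

## V. Critical Dwell Times on OMAS

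We now present the main results. Their lower bounds use the examples constructed in Section VI.

**Theorem 1.** Consider the OMAS (2) under Assumptions 1–3, and let $\lambda_+\ge\lambda>0$ in every mode. Then, for all initial conditions and all $t\ge0$,
$$|e(t)|^2\le U(t)\le\exp(-\lambda t)\,U(0)+C_b\,\delta^2\Big(1+\frac1{\lambda\tau_a^3}+\frac1{\lambda\tau_r}\Big).\tag{7}$$

*Proof.* We first show that, if $(a,t]$ contains no rewiring, then
$$U(t)\le\exp(-\lambda(t-a))U(a)+C_b\delta^2\Big(1+\frac1{\tau_a^2}\sum_{a<t_l\le t}\exp(-\lambda(t-t_l))\Big),\tag{8}$$
where the sum runs over attachments. If $t-a\le\tau_a$ or $\lambda\tau_a>1$, the sum in (3) is at most $2b$, and (8) follows.

Otherwise, divide $(t-\tau_a,t]$ into $b+1$ intervals of length $\tau=\tau_a/(b+1)$. One of them, say $(t_*-\tau,t_*]$, contains no attachment. Apply Proposition 1 on $(a,t_*)$, note that $U(t_*)\le U(t_*^-)$, and apply (3) on $(t_*,t]$. The last step costs at most $b\delta^2$.

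It remains to bound the terms $1/(t_*-t_l)$ in (4). Those with $t_*-t_l\ge\tau_a^2$ are at most $\tau_a^{-2}$ each. The others have a sum of at most
$$\frac b\tau\sum_{1\le j\le\tau_a^2/\tau}\frac1j\le\frac{b(b+1)}{\tau_a}\big(1+\ln((b+1)\tau_a)\big)\le C_b.$$
This proves (8).

Now apply (8) between consecutive rewirings, and add $\delta^2$ at each rewiring. This gives
$$U(t)\le\exp(-\lambda t)U(0)+C_b\delta^2\big(1+\tau_a^{-2}\Sigma_a+\Sigma_r\big),$$
where $\Sigma_a$ and $\Sigma_r$ are the sums of $\exp(-\lambda(t-t_l))$ over the attachments and the rewirings up to time $t$. By Assumption 3,
$$\Sigma_a\le\frac b{1-\exp(-\lambda\tau_a)}\le b\Big(1+\frac1{\lambda\tau_a}\Big),$$
and likewise for $\Sigma_r$. Inequality (7) follows. ∎

The next theorem shows that every term of the ultimate bound in (7) is needed.

**Theorem 2.** Consider the linear protocol under Assumptions 1–3 with $b=1$.

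(i) Let $0<\lambda\le1$. Over all trajectories with $e(0)=0$ and $\lambda_+\ge\lambda$ in every mode,
$$\sup\ \sup_{t\ge0}|e(t)|^2\asymp\delta^2\Big(1+\frac1{\lambda\tau_a^3}+\frac1{\lambda\tau_r}\Big).$$

(ii) Let $N\ge2$. Over all trajectories with at most $N$ agents and no rewiring,
$$\sup\ \limsup_{t\to\infty}|e(t)|^2\asymp\delta^2\Big(1+\frac{N^2}{\tau_a^3}\Big).$$
The lower bound in (ii) holds even on trees in which only the most recently added agent may leave, which is the removal rule of [6, Remark 1].

*Proof.* The upper bounds follow from Theorem 1, with $\lambda=N^{-2}$ in (ii) by Lemma 1.

For the lower bounds, it suffices to attain each term separately. Repeatedly attaching an agent with offset $\delta$ to a single node, and then deleting it, attains $\delta^2$.

Proposition 3 below attains $c\delta^2N^2/\tau_a^3$ when $N\ge C_0\tau_a$. For smaller $N$, the ratio $N^2/\tau_a^3$ is bounded by a constant. This proves (ii). With $N=\lfloor\lambda^{-1/2}\rfloor$ and Lemma 1, it also gives the second term in (i).

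Proposition 4 below attains the third term when $\lambda\tau_r\le1/16$. Otherwise, $1/(\lambda\tau_r)$ is bounded by a constant. ∎

Thus the worst-case error in (i) stays of order $\delta$ exactly when $\tau_a$ is at least of order $\lambda^{-1/3}$ and $\tau_r$ is at least of order $\lambda^{-1}$.

When the network grows forever, $\lambda_+$ may tend to zero, and Theorem 1 no longer applies. Stability can then be read from the arrival schedule alone.

**Theorem 3.** Consider the linear protocol under Assumptions 1 and 2, without rewirings. Let the attachments occur at times $t_1<t_2<\cdots$. Suppose that $\tau_n=t_n-t_{n-1}$, with $t_0=0$, is nondecreasing and $\tau_1\ge1$. Define
$$S_n=\sum_{k=n}^{n^2}\frac1{\tau_k^2},\qquad S=\limsup_{n\to\infty}S_n\in[0,\infty].$$
Over all trajectories with these attachment times,
$$\sup\ \limsup_{n\to\infty}|e(t_n^-)|^2\asymp\delta^2S.\tag{9}$$
The lower bound is attained by a growing path without deletions. In particular:

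(i) $e$ is bounded along every trajectory if and only if $S<\infty$;

(ii) $|e(t_n^-)|\to0$ along every trajectory if and only if $S=0$.

*Proof.* The lower bound is Proposition 2 below. For the upper bound, let $S<\infty$. Since $S_n\ge(n^2-n+1)/\tau_{n^2}^2$, there is $c_1>0$, depending on the schedule, such that $\tau_k\ge c_1\sqrt k$ for all $k$.

For $m<j\le2m$, apply Proposition 1 with $\lambda=0$, $b=1$, $\tau=\tau_m$, $t=t_j$ and $a\uparrow t_m$. Since $t_j-t_l\ge(j-l)\tau_m$ for $m\le l<j$, every trajectory satisfies
$$|e(t_j^-)|^2\le|e(t_m^-)|^2+C\delta^2\Big(\frac m{\tau_m^2}+\frac{1+\ln m}{\tau_m}\Big).\tag{10}$$

Fix a trajectory and a large $n$, and set $r=\lceil n^{1/8}\rceil$ and $q=2r$. By linearity, we can write $x=x'+x''$ on the same sequence of graphs. Here $x'$ has the given initial state and the first $q-1$ offsets, with all later offsets equal to zero. The trajectory $x''$ starts from zero and has the remaining offsets.

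We have $e''(t_q^-)=0$. Apply (10) with $m=q,2q,4q,\dots$, and use $m/\tau_m^2\le2\sum_{m/2<k\le m}\tau_k^{-2}$. The sum of the terms $(1+\ln m)/\tau_m$ tends to zero as $q\to\infty$, because $\tau_m\ge c_1\sqrt m$. Since $n\le r^8$, we obtain
$$|e''(t_n^-)|^2\le C\delta^2\,(S_r+S_{r^2}+S_{r^4})+o(1).$$

For $x'$, Lemma 2 gives $|x'|_\infty\le\bar x:=|x(0)|_\infty+q\delta$. Between switches, $\frac d{dt}|x'|^2=-2|e'|^2$. An attachment adds at most $\bar x^2$ to $|x'|^2$, and a deletion does not increase it. Moreover, $|e'|$ is nonincreasing after $t_q$. Therefore,
$$2(t_n-t_q)\,|e'(t_n^-)|^2\le|x(0)|^2+n\bar x^2=O(n^{5/4}).$$
As $t_n-t_q$ is at least of order $n^{3/2}$, it follows that $|e'(t_n^-)|\to0$. This proves (9).

Finally, $|e(t)|^2\le|e(t_n^-)|^2+\delta^2$ on $[t_n,t_{n+1})$. Together with (9) and Proposition 2, this gives (i) and (ii). ∎

**Remark 1.** Let $\tau_n=\sqrt n\,(\ln n)^\beta$ for large $n$. Then $S=\infty$ if $\beta<1/2$, $S=\ln2$ if $\beta=1/2$, and $S=0$ if $\beta>1/2$. In particular, the schedule $\tau_n=K\sqrt n$ allows unbounded errors, however large the constant $K$.

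## VI. Worst-Case Examples

Throughout this section, the protocol is linear.

### A. A random walk representation

Consider a cooperative graph, meaning that all edges are positive, with $x(0)=0$ and no rewiring. Start a walk at node $i$ at time $t$ and run it backward in time. It crosses each incident edge at rate one. If it is on a newcomer when it reaches the time of that newcomer's attachment, it is *pushed* to the newcomer's neighbor and collects the offset. Deletions do not move it.

Between switches, the transition matrix of the walk is $\exp(-sL_s)$. By induction on the switches, $x_i(t)$ equals the expected sum of the collected offsets.

**Lemma 4.** Consider a path $0,1,\dots,m$ in which only node $0$ may have further neighbors. Let it be extended by attaching $m+1,\dots,2m$ in turn, at most $\tau$ apart, where $1\le\tau\le m^2$. Suppose that the path undergoes no other change meanwhile. A walk located at $j$ just after the attachment of $2m$ receives, in expectation, at least $(j-m)/(145\tau)$ pushes from these attachments.

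*Proof.* Stop the walk when it reaches $0$. Let $\nu$ be the number of these pushes, and let $\ell$ be the time spent at the current tip of the path between the first and last of these attachments. Between pushes, the position has drift $-1$ at the tip and zero drift elsewhere. Each push lowers it by one, and the final position is at most $m$. Hence
$$j-m\le\mathbb E\nu+\mathbb E\ell.\tag{11}$$

Let $H_r(s)$ be the probability that the stopped walk on the fixed path $0,\dots,r$, started at $r$, is at $r$ after time $s$. The eigenvectors of its generator, restricted to $1,\dots,r$, are $i\mapsto\sin(i\theta_k)$ with $\theta_k=(2k-1)\pi/(2r+1)$. Thus
$$H_r(s)=\frac4{2r+1}\sum_{k=1}^r\cos^2(\theta_k/2)\,\exp\big(-4s\sin^2(\theta_k/2)\big).$$
This function is decreasing. From $\sin(\theta_k/2)\ge k/(2r+1)$ and comparison with a Gaussian integral, we get $H_r(s)\le2/\sqrt s$.

If $r\ge\sqrt\tau$, at least $(2r+1)/(6\sqrt\tau)$ indices satisfy $\theta_k\le\pi/(2\sqrt\tau)$. Keeping only these gives
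$$H_r(\tau)\ge\frac{\exp(-\pi^2/4)}{3\sqrt\tau}\ge\frac1{36\sqrt\tau}.$$

Consider the interval during which the tip is $r$, where $m<r<2m$. Let $q$ be the probability that the walk visits the tip in this interval. By the strong Markov property, its expected time there is at most $q\int_0^\tau H_r\le4q\sqrt\tau$. The probability of a push from $r$ is at least $qH_r(\tau)\ge q/(36\sqrt\tau)$. Summing over $r$ gives $\mathbb E\ell\le144\tau\,\mathbb E\nu$, and (11) completes the proof. ∎

### B. A path that grows forever

**Proposition 2.** Take a schedule as in Theorem 3. Start from a single node $0$ with $x_0(0)=0$. At time $t_n$, attach node $n$ to node $n-1$ by a positive edge, with offset $\delta$. Then $\limsup_n|e(t_n^-)|^2\ge c\delta^2S$.

*Proof.* We may assume $S>0$. Fix $0<S'<S$, and call $k$ fast if $\tau_k\le k^{0.6}$. The other indices contribute $o(1)$ to $S_j$. Hence, for infinitely many $j$, the fast indices in $[j,j^2]$ contribute more than $S'$.

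The interval $[j,j^2]$ is covered by seven intervals of the form $[u^{0.9},u]$. Choose one in which the fast indices contribute at least $S'/7$, and let $n$ be its largest fast index. In this way we find arbitrarily large $n$ such that
$$\tau_n\le n^{0.6},\qquad t_n\le n^{1.6},\qquad\sum_{n^{0.9}\le k\le n}\tau_k^{-2}\ge S'/7.\tag{12}$$

For each power of two $m$ with $n^{0.9}/4\le m<n/2$, let $x^{(m)}$ be the trajectory in which only the offsets of nodes $m+1,\dots,2m$ are kept. We estimate two of its entries at time $t_n^-$, for large $n$.

First, start the walk $X$ at node $2m$. Until it reaches time $t_{2m}$, the function $(2m-X)_+^2$ has drift at most $2$ and is unchanged by pushes. At that time, therefore, $\mathbb E(2m-X)\le\sqrt{2t_n}\le m/2$. Since $\tau_{2m}\le n^{0.6}\le m^2$, Lemma 4 gives
$$x^{(m)}_{2m}(t_n^-)\ge\frac{\delta m}{290\,\tau_{2m}}.$$

Next, start the walk at node $0$. Let $f(X)=\cosh(\theta(X+\frac12))$ with $\theta=n^{-0.8}$. The drift of $f$ is at most $2\theta^2f$, and pushes decrease $f$. By optional stopping, the walk reaches $m$ with probability at most
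$$\exp(2\theta^2t_n)f(0)/f(m)\le C\exp(-n^{0.1}/4).$$
It collects at most $\delta m$, so $x_0^{(m)}(t_n^-)\le\delta m/(580\,\tau_{2m})$.

The Cauchy–Schwarz inequality along the first $2m$ edges now yields
$$|e^{(m)}(t_n^-)|^2\ge c\delta^2\frac m{\tau_{2m}^2}\ge c\delta^2\sum_{2m<k\le4m}\tau_k^{-2}.\tag{13}$$

With $e_i=x_i-x_{i-1}$, the edge dynamics are $\dot e_i=e_{i-1}-2e_i+e_{i+1}$, with absent edges counted as zero. Nonnegative offsets thus give nonnegative errors. It follows that $e\ge\sum_me^{(m)}$ entrywise, with all terms nonnegative, and so $|e|^2\ge\sum_m|e^{(m)}|^2$. The intervals $(2m,4m]$ cover $[n^{0.9},n]$. Hence (12) and (13) give $|e(t_n^-)|^2\ge c\delta^2S'$. ∎

### C. A tree with last-in, first-out departures

In the next example, many branches are repeatedly grown and removed at one node. Together they raise the state of that node at a steady rate, and a long path lags behind.

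**Proposition 3.** There is a universal constant $C_0$ with the following property. For $\tau\ge1$ and $N\ge C_0\tau$, there is a periodic sequence of cooperative trees with at most $N$ nodes, and with switches at least $\tau$ apart, such that $x(0)=0$ gives
$$\limsup_{t\to\infty}\frac1t\int_0^t|e(s)|^2ds\ge c\,\delta^2\frac{N^2}{\tau^3}.$$
Each switch is an attachment with offset $\delta$, or the deletion of the most recently added agent still present.

*Proof.* Set
$$n=\lfloor N/3\rfloor,\qquad m=\lceil\sqrt{n\tau}\rceil,\qquad k=\lfloor n/(72m)\rfloor,\qquad v=2km\le n/36.$$
For $C_0$ large enough, $k\ge1$ and $k\ge c\sqrt{n/\tau}$.

The *base* $B$ consists of a hub $h$, of $n$ leaves adjacent to $h$, and of a path of $n$ nodes joined to $h$ at one end. In addition, $k$ paths called *branches* are joined to $h$. The first node of each branch is permanent. One period has four stages:

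1. Wait for a time $\tau$.
2. Extend the branches, one after another, from one node to $2m$ nodes.
3. Pause for a time $6m^2$.
4. Delete the new nodes in reverse order.

Within stages 2 and 4, the switches are $\tau$ apart. The period is $T\le2v\tau+6m^2\le7m^2$, and there are at most $2n+1+v\le N$ nodes.

Start one backward walk from each node of $B$ at time $RT$, where $R$ is a positive integer. Let $p_i(s)$ be the expected number of walks at node $i$ after backward time $s$.

*Step 1: $p_h\ge1/2$ throughout.* Let $P=\sup_sp_h(s)<\infty$. Define
$$Q=\sum_{i\notin B}p_i,\qquad J=\sum_{i\notin B}(p_i-P)_+ .$$
Between switches, $\dot p=-L_sp$ and $p_h\le P$, so $J$ is nonincreasing. In backward time, a deletion creates a node with $p_i=0$. An attachment merges two entries of $p$ within a branch, which increases $J$ by at most $P$.

Each backward period ends with stage 1. There each branch is a single node obeying $\dot p_i=p_h-p_i$, so $J$ is multiplied by at most $\exp(-\tau)\le1/2$. By induction, $J\le vP$ at the start of each backward period, and $J\le2vP$ at all times. Hence $0\le Q\le3vP$.

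The function $Q$ is continuous, and $\dot Q$ is the sum of $p_h-p_i$ over the first nodes of the branches. Therefore $|\dot Q|\le\max\{kP,Q\}\le3vP$.

Let $L_B$ be the Laplacian of the base alone, and let $H(s)=[\exp(-sL_B)]_{hh}$. Variation of constants on $B$ gives
$$p_h(s)=1-\int_0^sH(s-u)\,\dot Q(u)\,du.\tag{14}$$
The function $H$ is nonnegative and nonincreasing. Since $h$ has degree $n+1$ in $B$, we have $\dot H\le1-nH$, and so $H(s)\le\exp(-ns)+1/n$.

The part of the integral in (14) with $s-u\le1$ is thus at most $(2/n)\,3vP$ in modulus. By the second mean value theorem for integrals, the remaining part is at most $H(1)\sup Q\le(2/n)\,3vP$ in modulus. Consequently,
$$|p_h-1|\le12vP/n\le P/3.$$
This gives first $P\le3/2$, and then $p_h\ge1/2$.

*Step 2: the base drifts.* From any node of a full branch, the expected time to hit $h$ is at most $m(2m+1)\le3m^2$. The probability of hitting $h$ within time $6m^2$ is therefore at least $1/2$. During the pause, $p$ solves the heat equation on each branch, with nonnegative initial values and boundary value $p_h\ge1/2$. Hence $p\ge1/4$ on all branches at the backward end of the pause. By the minimum principle, this remains true on each branch until it begins to shorten.

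By Lemma 4, each branch contributes in each period at least
$$\frac14\sum_{j=m+1}^{2m}\frac{j-m}{145\tau}\ge\frac{m^2}{1160\,\tau}$$
expected pushes. Thus $\sum_{i\in B}x_i(RT)\ge\delta Rkm^2/(1160\tau)$. Since $T\le7m^2$, the mean of $x(RT)$ over $B$ is at least $\eta RT$, where $\eta=c\delta k/(n\tau)$.

*Step 3: the path lags.* By (3) and Lemma 1, $e$ is bounded in time. Hence $x_i(RT)\ge\eta RT-O(1)$ for every $i\in B$ as $R\to\infty$.

Let $e_j$ be the error, suitably oriented, on the edge that separates the last $j$ nodes of the base path from the rest of the tree. The sum of the states of these nodes has derivative $e_j$. Therefore
$$\frac1{RT}\int_0^{RT}e_j\,dt\ge j\eta-o(1),\qquad 1\le j\le n.$$
By the Cauchy–Schwarz inequality, the time average of $|e|^2$ over $[0,RT]$ is at least $\eta^2n^3/3-o(1)$. Finally, $\eta^2n^3\ge c\delta^2k^2n/\tau^2\ge c\delta^2N^2/\tau^3$. ∎

### D. Sign changes

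**Proposition 4.** Let $\tau_r\ge1$ and $0<\lambda\tau_r\le1/16$. There is a trajectory on a fixed tree, with $e(0)=0$ and $\lambda_+\ge\lambda$, that satisfies Assumption 2 and reaches $|e|^2\ge c\delta^2/(\lambda\tau_r)$. Its only switches are single sign changes, $\tau_r$ apart.

*Proof.* Let $m=\lfloor1/(2\lambda)\rfloor$ and $k=\lfloor m/(4\tau_r)\rfloor\ge1/(32\lambda\tau_r)$. Take $2k$ stars of $m$ nodes each, and join their centers to a root. For any signs and any $x$, the vector $\kappa\in\mathcal K$ that agrees with $x$ at the root satisfies $|x-\kappa|^2\le2m|e|^2$. Hence $\lambda_+\ge1/(2m)\ge\lambda$.

Start with all edges positive and all states equal to $\delta/2$. At time $i\tau_r$, for $1\le i\le k$, change the sign of the edge between the root and the $i$th star. Since $|x|_\infty\le\delta/2$, each edge error is at most $\delta$ in modulus. Thus Assumption 2 holds, and the sum of the states in each star changes at rate at most $\delta$.

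At time $k\tau_r\le m/4$, every star has mean at least $\delta/4$. At that time, every $\kappa\in\mathcal K$ is nonpositive on at least $k$ stars. Hence $|\Pi x|^2\ge km\delta^2/16$, and (1) gives $|e|^2\ge k\delta^2/32$. ∎

**Remark 2.** Arrivals with two links cannot be treated as attachments, even on cooperative graphs. Take two stars of $m$ nodes with adjacent centers and states $\pm\delta/2$, so that $|e(0)|=\delta$. At times $\tau_r,\dots,q\tau_r$, add a node with state $0$, linked to both centers, where $q(q+2)\tau_r\le m/2$. Assumption 2 holds, and Lemma 1 gives $\lambda_+\ge\lambda:=1/(12m)$.

By symmetry, the new nodes stay at $0$. The sum over the positive star decreases at rate at most $(q+2)\delta/2$, so its mean is at least $\delta/4$ at time $q\tau_r$. Then either its $q$ new edges or its $m-1\ge q$ leaf edges all have error at least $\delta/8$ in modulus. Hence $|e|^2\ge q\delta^2/64$, and $q$ can be taken arbitrarily large as $\lambda\tau_r\to0$.

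## VII. Conclusions

We determined, up to constant factors, the worst-case edge error of the linear protocol on connected undirected signed OMAS with bounded errors on new edges. Rewirings must wait for a time of order $\lambda^{-1}$, single-link arrivals for a time of order $\lambda^{-1/3}$, and removals need not wait. The upper bound also holds for strongly monotone nonlinear protocols under average dwell times. For the linear protocol under unbounded single-link growth with nondecreasing intervals, we obtained a necessary and sufficient condition on the arrival schedule.

The proofs use the symmetry of the interactions and the maximum principle. The critical dwell times for the digraphs of [7] and for the double integrators of [8] remain open.
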